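# Hardness of learning pure Gaussian-entanglable states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pure Gaussian-entanglable state is an unknown Gaussian unitary applied to a product of $m$ single-mode bosonic states. Learning such a state is the quantum counterpart of independent component analysis. Polynomially many copies are known to suffice, but the general algorithm takes exponential time, and it has been open whether polynomial time is possible.

We show that a polynomial-time learner returning a state of the same form would solve the worst-case lattice isomorphism problem for $\mathbb Z^d$ in quantum time $2^{O(\sqrt{d\log d})}$. The best known algorithms take time $2^{\Theta(d)}$. The reduction allows collective measurements, a known input state, a Haar-random real interferometer, and fidelity as low as $O(1/m)$. If the lattice problem is exponentially hard, learning is already hard with polylogarithmically many photons per mode. We also prove unconditionally that statistical query learners, with arbitrary hypotheses, have superpolynomial complexity as soon as the photon number per mode is unbounded.

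## 1 Introduction

Many states in quantum optics are made by preparing $m$ modes independently and letting them interfere. They follow the model
$$
|\Psi\rangle=U\,|\phi_1\rangle\otimes\cdots\otimes|\phi_m\rangle, \tag{1.1}
$$
where the $\phi_j$ are pure single-mode states and $U$ is a Gaussian unitary. Zhao, Liao, Mele, Chabaud and Zhuang [27] call these states pure *Gaussian-entanglable* (GE). They include boson sampling states, entangled cat states and multimode grid states. Since $U$ acts linearly on positions and momenta, (1.1) is a linear mixture of independent sources, as in independent component analysis (ICA).

The learning problem is to find, from copies of $\Psi$, a state of the form (1.1) close to $\Psi$. Under an energy constraint, polynomially many copies suffice [27], but the running time is exponential (see [16, Table S1]). This paper asks whether the time can be polynomial in the number of modes and the energy. We answer in the negative, under a worst-case lattice assumption.

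### 1.1 Related literature

*Learning bosonic states.* General energy-constrained states need exponentially many copies, while Gaussian states and states with few non-Gaussian gates can be learned efficiently [20]. Iosue et al. [16] give a polynomial-time learner for (1.1) when the inputs are Fock states. They also ask whether knowing the input, so that only $U$ is unknown, makes learning easier in general. Zhao and Zhuang [28] learn GE *unitaries*, a setting where the learner chooses the probes. We know of no earlier computational lower bound for (1.1).

*Hidden non-Gaussian directions.* The standard classical lower bounds hide a few non-Gaussian directions among many Gaussian ones of the same variance [8, 10, 11]. This construction does not carry over to pure states. A pure Gaussian mode has minimum uncertainty and a pure non-Gaussian mode does not, so the covariance matrix separates them. In our hard instances every mode is non-Gaussian.

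*Rotations of $\mathbb Z^d$.* The lattice isomorphism problem for $\mathbb Z^d$, or $\mathbb Z$LIP, asks for an orthonormal basis of a rotated copy of $\mathbb Z^d$. It is used as a foundation for cryptography [6, 13], and the best proven running time is $2^{d/2+o(d)}$ [6, 12]. The recent attack on the HAWK signature scheme [26] uses ring structure and remains exponential. Jiang et al. [17] show that finding a vector of any constant length is as hard as finding a unit vector. Conrad, Eisert and Seifert [9] connect grid states with lattice cryptography through the decoding problem.

### 1.2 Our contributions

The first contribution is a reduction from $\mathbb Z$LIP to learning (1.1), given in Theorem 2 and Corollaries 1 and 2. A quantum computer holding a bad basis of a rotated $\mathbb Z^m$ can prepare a state that is a product in the unknown orthonormal basis. We prove that any GE state with noticeable overlap exposes a short lattice vector, even if it uses unrelated inputs and arbitrary squeezing.

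The second contribution is a classical reduction from $\mathbb Z$LIP to finding a nonzero vector of length at most $\sqrt{d/3}$ (Theorem 1). This improves on the constant length in [17]. Random lattice vectors this short have positive excess kurtosis, so their fourth moments identify the rotation. This step lets Theorem 2 handle fidelity $O(1/m)$.

The third contribution is unconditional (Theorem 3). Suppose each mode has $O(E)$ photons. No statistical query learner has complexity $f(E)\,\mathrm{poly}(m)$, for any function $f$. For $C\log m\le E\le m$, the complexity is $e^{\Omega(E)}$.

Section 2 describes the reduction and Section 3 fixes the computational model. Sections 4 and 5 state the results. The appendices contain the proofs.

### 1.3 Notations

Let $\hat r=(q_1,\dots,q_m,p_1,\dots,p_m)$, with $[q_j,p_j]=i$. Put $W(t)=e^{i\langle t,\hat r\rangle}$ for $t\in\mathbb R^{2m}$. The characteristic function of a state $\rho$ is $\chi_\rho(t)=\operatorname{tr}(\rho W(t))$.

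A Gaussian unitary satisfies $U^\dagger\hat rU=S\hat r+\mu$. Here $S$ is symplectic: $S^\top\Omega S=\Omega$ for $\Omega=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. The unitary is *passive* if $\mu=0$ and $S$ is orthogonal. Such matrices $S$ form a copy of the group $\mathrm U(m)$. The photon number operator of a mode is $\hat n$. The fidelity of $\rho$ with $\Psi$ is $\langle\Psi|\rho|\Psi\rangle$.

We write $|\cdot|$ for the Euclidean norm, $\lambda=\sqrt{2\pi}$, and $\vartheta(x)=\sum_{k\in\mathbb Z}e^{-\pi xk^2}$. The discrete Gaussian $D_{L,\omega}$ gives $v\in L$ mass proportional to $e^{-\pi|v|^2/\omega^2}$. The letter $C$ denotes a sufficiently large absolute constant, not always the same one.

## 2 Methodology

### 2.1 The hard states

Let $\mathcal G(m,E)$ be the set of states (1.1) in which $U$ is passive and $\langle\phi_j|e^{\hat n/E}|\phi_j\rangle\le3$ for all $j$. Every fixed moment of their energy is polynomial in $m$ and $E$.

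For $E\ge2$, define $\beta$ and $s$ by
$$E=\coth\beta,\qquad s=1/\cosh\beta=\sqrt{1-E^{-2}}.$$
Let $\sigma=(1-e^{-2\beta})e^{-2\beta\hat n}$ be the thermal state. We use the same letter for its $m$-fold tensor power. Our inputs are finite-energy versions of the grid states of Gottesman, Kitaev and Preskill [15]. For $\theta\in\mathbb R^2$ and $y_k=\theta_1+\lambda k$, their wavefunctions are
$$
\psi_\theta(x)\propto\sum_{k\in\mathbb Z}e^{i\lambda k\theta_2}\exp\Big(-\frac{y_k^2}{2E}-\frac E2(x-sy_k)^2\Big). \tag{2.1}
$$
For $O\in\mathrm O(m)$, apply the passive unitary with $S=\operatorname{diag}(O,O)$ to $\psi_0^{\otimes m}$. The result is
$$
\Psi_L(x)\propto\sum_{v\in L}e^{-\pi|v|^2/E}\,e^{-E|x-s\lambda v|^2/2},\qquad L=O\mathbb Z^m. \tag{2.2}
$$
It depends on $O$ only through the lattice $L$.

### 2.2 The reduction

An instance of $\mathbb Z$LIP is a Gram matrix $G=V^\top V$ with unknown $V\in\mathrm{GL}_d(\mathbb Z)$. A solution is an integer matrix $V'$ of size $d\times d$ with $V'^\top V'=G$. The instance has *length* at most $R$ if all $G_{ii}\le R^2$. A *short vector* is an $x\in\mathbb Z^d$ with $0<x^\top Gx\le d/3$.

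For symplectic $S$, let $\mathcal P(S)$ be the plane spanned by columns $1$ and $m+1$ of $S^{-\top}$. Put $\eta=4\sqrt{\log E/E}$, and let $d$ divide $m$.

**Algorithm 1 (A short vector from a learner).** The input is $G$.

1. Draw a Haar-random $Q\in\mathrm O(m)$. Set $B=Q\operatorname{diag}(G^{1/2},\dots,G^{1/2})$ and $L=B\mathbb Z^m$.
2. Prepare copies of $\Psi_L$ and run the learner. Let $S$ be the symplectic matrix of its hypothesis.
3. Take an $\eta$-net of the disc $\{x\in\mathcal P(S):|x|\le\lambda\sqrt{d/3}\}$.
4. For each net point $x$, round $\operatorname{diag}(B,B)^\top x/\lambda$ to an integer vector. Cut it into blocks of length $d$ and multiply each block by $G^{-1}$. Return any short vector found.

**Algorithm 2 (The rotation from short vectors).** The inputs are $G$ and a routine that finds short vectors.

1. Draw $Cd^2$ discrete Gaussian vectors from $G^{1/2}\mathbb Z^d$. Build a new basis using only their inner products, and call the routine on its Gram matrix. Record the lattice vector obtained, or $0$ on failure. Repeat independently to get $v_1,\dots,v_n$, with $n=Cd^{15}$.
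2. On traceless symmetric matrices, consider the quadratic form $H\mapsto n^{-1}\sum_j(v_j^\top Hv_j)^2$. Let $\widehat\Pi$ project onto its top $d-1$ eigenvectors.
3. Draw a standard Gaussian traceless symmetric $H$. Compute unit eigenvectors $\hat o_1,\dots,\hat o_d$ of $\widehat\Pi H$.
4. Round $(\langle\hat o_i,v_j\rangle)_{i\le d}$ to $z_j\in\mathbb Z^d$. Solve the equations $V'G^{-1/2}v_j=z_j$ for $V'$.

**Remark 1 (Earlier uses of these steps).** Preparing a Gaussian superposition over a lattice and erasing the label by decoding is due to Regev [24]. The basis randomization follows [6, 13], and its use to symmetrize an oracle's answers is from [17]. Random slices of fourth moments are used in [2], and by Bing, He, Jin and Zhang [7] to recover a rotation of independent leptokurtic factors. Our identity (B.1) is their moment formula, with invariance under signed permutations in place of independence. Nguyen and Regev [22] used fourth moments to recover a secret lattice basis from signatures.

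## 3 Assumptions

A learner is a uniform family of quantum circuits. Each mode of each copy is presented as a register holding the photon number in binary. The circuit may act jointly on all copies.

**Definition 1.** A *$(T,F,\delta)$-learner at $(m,E)$* runs in time $T$ on at most $T$ copies of $\Psi_{O\mathbb Z^m}$, where $O\in\mathrm O(m)$ is Haar-random. With probability at least $\delta$, it outputs the symplectic matrix $S$ of some GE state whose fidelity with the input is at least $F$.

The matrix $S$ may be given by rational entries, or in any form that can be evaluated to any precision in polynomial time. The learner need not output the single-mode states, and the hypothesis has no energy constraint. By Lemma 1 below, any algorithm that learns all of $\mathcal G(m,E)$ in the form (1.1) is a learner in this sense.

**Assumption 1.** There is $c_0>0$ such that no quantum algorithm solves all instances of $\mathbb Z$LIP in time $2^{c_0d}$ times a polynomial in the input size.

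Only Corollary 2 uses this assumption. Throughout, real quantities are computed to polynomially many bits.

## 4 Theoretical guarantees

### 4.1 Guarantees on the grid states

The first lemma expands a grid state around the thermal state.

**Lemma 1.** Let $E\ge C\log(2m)$.

(a) For every $\theta$ there is $Z_\theta$ with $|Z_\theta-1|\le e^{-E}$ such that, in trace norm,
$$
Z_\theta|\psi_\theta\rangle\langle\psi_\theta|=\sum_{w=\lambda(a,b)\in\lambda\mathbb Z^2}(-1)^{ab}e^{-i\langle\theta,w\rangle}\,\sigma^{1/2}W(w)\sigma^{1/2}.
$$

(b) $\langle\psi_\theta|e^{\hat n/E}|\psi_\theta\rangle\le3$. In particular, $\Psi_L\in\mathcal G(m,E)$.

(c) With $\Lambda=\lambda(L\times L)$,
$$|\chi_{\Psi_L}(t)|\le4\exp\Big(-\frac{|t|^2}{4E}-\frac E8\operatorname{dist}(st,\Lambda)^2\Big).$$

*Proof.* See Appendix A.1.

**Lemma 2.** Let $B$ be a basis of $L=O\mathbb Z^m$ with columns of length at most $R$. If $0<\zeta<1$ and $E\ge CR^2\log(mE/\zeta)$, then $\Psi_L$ can be prepared from $B$ to trace distance $\zeta$ in time $\mathrm{poly}(m,E,1/\zeta)$.

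*Proof.* See Appendix A.2.

The next lemma is the main step. It applies to every GE hypothesis.

**Lemma 3.** Let $E\ge C\log(2m)$ and $\ell\ge4\eta$. Suppose a GE state with symplectic matrix $S$ has fidelity
$$F>\frac{36\pi}E+\frac{4096\pi}{\ell^2}$$
with $\Psi_L$. Then some $w\in\Lambda$ satisfies $0<|w|\le\ell$ and $\operatorname{dist}(w,\mathcal P(S))\le2\eta$.

*Proof.* See Appendix A.3.

The search for a short vector is thus confined to two dimensions, where exhaustive search is cheap.

### 4.2 Guarantees on recovering the rotation

**Theorem 1.** Suppose a routine finds a short vector with probability at least $1/2$ on every instance of dimension $d$ and length at most $d^{3/2}R$. Then $\mathbb Z$LIP on instances of dimension $d$ and length at most $R$ can be solved with probability at least $2/3$, using $O(d^{15})$ calls and classical polynomial time.

*Proof.* See Appendix B.1.

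### 4.3 Hardness of learning

**Theorem 2.** Let $d$ divide $m$ and let $R\ge1$. Suppose there is a $(T,10^4/d,\delta)$-learner at $(m,E)$, where $E$ is an integer satisfying
$$E\ge Cd^3R^2\log(mET/\delta). \tag{4.1}$$
Then a quantum algorithm solves every $\mathbb Z$LIP instance of dimension $d$ and length at most $R$, with probability at least $2/3$, in time $(mET/\delta)^C$.

*Proof.* See Appendix B.2.

**Corollary 1.** Suppose that for all large $m$ and $E$ there are $(T,10^4/m,\delta)$-learners with $T/\delta\le\mathrm{poly}(m,E)$. Then $\mathbb Z$LIP can be solved in quantum time $\mathrm{poly}(d,R)$ on instances of length at most $R$. On arbitrary instances it can be solved in quantum time $2^{O(\sqrt{d\log d})}$ times a polynomial in the input size.

**Corollary 2.** Under Assumption 1 there are constants $a,c>0$ such that no learner achieves either of the following for all large $m$:

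1. fidelity $10^4/m$ with $T/\delta\le2^{cm}$, at $E=m^a$;
2. any fixed positive fidelity with $T/\delta\le\mathrm{poly}(m)$, at $E=\lceil\log_2m\rceil^{2a}$.

*Proof.* See Appendix B.3 for both corollaries.

**Remark 2 (Copies versus time).** Together with [27], part 1 gives an exponential gap between the number of copies and the time needed for this class. The input $\psi_0^{\otimes m}$ is public. Hence knowing the input, as considered in [16], does not make learning efficient in general.

## 5 Unconditional bounds for statistical queries

A quantum statistical query of tolerance $\tau$ [3] specifies a Hermitian operator $M$ on one copy, with $\|M\|\le1$. The answer is any number within $\tau$ of $\langle\Psi|M|\Psi\rangle$. The model covers adaptive estimation of bounded statistics from any single-copy measurement, Gaussian or not. The learner has unlimited computation and may output any density operator.

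Call $\mathcal G(m,E)$ *$N$-hard* if there are a distribution on it and a valid way of answering queries with the following property. Every learner making at most $N$ queries of tolerance $1/N$ attains fidelity at most $2/N$, with probability at least $1-2/N$.

**Theorem 3.**

(a) If $m\ge2$ and $C\log m\le E\le m$, then $\mathcal G(m,E)$ is $e^{E/20}$-hard.

(b) For every integer $j\ge1$ there is a constant $E_j$ such that $\mathcal G(m,E_j)$ is $m^j$-hard for all large $m$.

*Proof.* See Appendix C.

The classes increase with $E$, so part (b) excludes polynomial complexity whenever $E\to\infty$, however slowly.

**Remark 3 (Scope).** Section 4 allows all measurements but requires a hypothesis of the form (1.1). Theorem 3 allows all hypotheses but restricts access to the state. Neither excludes a learner that uses unrestricted measurements and returns an arbitrary preparation circuit.

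## References

1. M. Ajtai, R. Kumar, D. Sivakumar. A sieve algorithm for the shortest lattice vector problem. STOC 2001.
2. A. Anandkumar, R. Ge, M. Janzamin. Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates. Preprint, 2014.
3. S. Arunachalam, A. Grilo, H. Yuen. Quantum statistical query learning. Preprint, 2020.
4. S. Arunachalam, V. Havlíček, L. Schatzki. On the role of entanglement and statistics in learning. NeurIPS 2023.
5. W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. Math. Ann., 1993.
6. H. Bennett, A. Ganju, P. Peetathawatchai, N. Stephens-Davidowitz. Just how hard are rotations of $\mathbb Z^n$? Eurocrypt 2023.
7. X. Bing, X. He, D. Jin, Y. Zhang. Optimal vintage factor analysis with deflation varimax. arXiv:2310.10545.
8. J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC 2021.
9. J. Conrad, J. Eisert, J.-P. Seifert. Good Gottesman–Kitaev–Preskill codes from the NTRU cryptosystem. Quantum, 2024.
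10. I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT 2021.
11. I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
12. L. Ducas. Provable lattice reduction of $\mathbb Z^n$ with blocksize $n/2$. IACR ePrint 2023/447.
13. L. Ducas, W. van Woerden. On the lattice isomorphism problem, quadratic forms, remarkable lattices, and cryptography. Eurocrypt 2022.
14. C. Gentry, C. Peikert, V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. STOC 2008.
15. D. Gottesman, A. Kitaev, J. Preskill. Encoding a qubit in an oscillator. Phys. Rev. A, 2001.
16. J. Iosue, Y.-X. Wang, I. Datta, S. Ghosh, C. Oh, B. Fefferman, A. Gorshkov. Higher moment theory and learnability of bosonic states. arXiv:2510.01610.
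17. K. Jiang, A. Wang, H. Luo, G. Liu, Y. Yu, X. Wang. Exploiting the symmetry of $\mathbb Z^n$: randomization and the automorphism problem. Asiacrypt 2023.
18. A. Kitaev, W. Webb. Wavefunction preparation and resampling using a quantum computer. arXiv:0801.0342.
19. P. Klein. Finding the closest lattice vector when it's unusually close. SODA 2000.
20. F. A. Mele, A. A. Mele, L. Bittel, J. Eisert, V. Giovannetti, L. Lami, L. Leone, S. Oliviero. Learning quantum states of continuous variable systems. arXiv:2405.01431.
21. D. Micciancio, S. Goldwasser. *Complexity of Lattice Problems*. Kluwer, 2002.
22. P. Nguyen, O. Regev. Learning a parallelepiped: cryptanalysis of GGH and NTRU signatures. Eurocrypt 2006.
23. M. Nielsen, I. Chuang. *Quantum Computation and Quantum Information*. Cambridge University Press, 2000.
24. O. Regev. On lattices, learning with errors, random linear codes, and cryptography. STOC 2005.
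25. C. P. Schnorr. A hierarchy of polynomial time lattice basis reduction algorithms. Theoret. Comput. Sci., 1987.
26. Z. Straznickas, S. Weis. HAWK-$n$ key recovery reduces to SVP in dimension $n/2+1$. Preprint.
27. X. Zhao, P. Liao, F. A. Mele, U. Chabaud, Q. Zhuang. Complexity of quantum tomography from genuine non-Gaussian entanglement. arXiv:2411.01609.
28. X. Zhao, Q. Zhuang. Efficient learning of bosonic unitaries beyond the Gaussian class. arXiv:2607.27534.

## Appendix A. Proofs for the grid states

The cited facts used below are stated in Appendix D.

### A.1 Proof of Lemma 1

We first show that
$$
\begin{aligned}
K(w,t):=\operatorname{tr}\big(\sigma^{1/2}W(-w)\sigma^{1/2}W(t)\big)
&=\exp\Big(-\frac E4(|w|^2+|t|^2)+\frac{Es}2\langle w,t\rangle\Big)\\
&=\exp\Big(-\frac{|t|^2}{4E}-\frac E4|w-st|^2\Big).
\end{aligned}\tag{A.1}
$$
It suffices to treat one mode. By Mehler's formula, $\sigma^{1/2}$ has an integral kernel proportional to $\exp(-y^2/(2E)-E(x-sy)^2/2)$. Also
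$$(W(t)f)(x)=e^{it_1(x+t_2/2)}f(x+t_2).$$
So $K$ is a Gaussian integral, and equals the exponential of a quadratic form in $(w,t)$. The coefficients are its second derivatives at zero. In the number basis one finds
$$
\operatorname{tr}(\sigma q^2)=\frac E2,\qquad
\operatorname{tr}(\sigma^{1/2}q\sigma^{1/2}q)=\frac1{2\sinh\beta}=\frac{Es}2.
$$
The same values hold for $p$, and $\operatorname{tr}(\sigma(qp+pq))=\operatorname{tr}(\sigma^{1/2}q\sigma^{1/2}p)=0$. This proves (A.1).

Put $Y_t=\sigma^{1/4}W(t)\sigma^{1/4}$, so that $\langle Y_w,Y_t\rangle=K(w,t)$ in the Hilbert–Schmidt inner product. Hölder's inequality gives
$$\|\sigma^{1/2}W(w)\sigma^{1/2}\|_1\le\|Y_w\|_2=e^{-E(1-s)|w|^2/4}.$$
Hence the series in (a) converges in trace norm. Call its sum $A$.

**Part (a).** For $w=\lambda(a,b)$, the operator $(-1)^{ab}W(w)$ maps $f(x)$ to $e^{i\lambda ax}f(x+\lambda b)$. Let $g\in L^2(\mathbb R)$. Then $f=\sigma^{1/2}g$ is a Schwartz function, and Poisson summation over $a$ gives
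$$
\langle g|A|g\rangle=\lambda\sum_{k,b}e^{-i\lambda b\theta_2}\,\overline{f(y_k)}f(y_{k+b})
=\lambda\Big|\sum_ke^{-i\lambda k\theta_2}f(y_k)\Big|^2.
$$
By Mehler's formula and (2.1), the last sum is a fixed multiple of $\langle\psi_\theta|g\rangle$. Thus $A=Z_\theta|\psi_\theta\rangle\langle\psi_\theta|$. Taking traces and using (A.1),
$$|Z_\theta-1|\le\vartheta(E/2)^2-1\le e^{-E}.$$

**Part (b).** Let primes refer to the parameter $\beta/2$, for which $E'\ge E$. We have $e^{\beta\hat n/2}\sigma^{1/2}=(1+e^{-\beta})^{1/2}\sigma'^{1/2}$. Therefore
$$\langle\psi_\theta|e^{\beta\hat n}|\psi_\theta\rangle=(1+e^{-\beta})Z'_\theta/Z_\theta\le3.$$
The claim follows since $\beta\ge\tanh\beta=1/E$.

**Part (c).** Since $Z_0^m\ge1/2$, part (a) and (A.1) give
$$|\chi_{\Psi_L}(t)|\le2e^{-|t|^2/(4E)}\sum_{w\in\Lambda}e^{-E|w-st|^2/4}.$$
The sum factors over the $2m$ orthogonal axes of $\Lambda$. For $x\in\mathbb R$, the points of $\lambda\mathbb Z$ other than the nearest lie at distances at least $\lambda/2,\lambda,3\lambda/2,\dots$ from $x$. Hence
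$$
\sum_{y\in\lambda\mathbb Z}e^{-E(y-x)^2/4}\le e^{-E\operatorname{dist}(x,\lambda\mathbb Z)^2/8}\Big(1+\sum_{j\ge1}e^{-\pi Ej^2/16}\Big).
$$
The $2m$-th power of the bracket is at most $2$. ∎

### A.2 Proof of Lemma 2

Put $\varepsilon=(\zeta/C)^2$, $D=D_{L,\sqrt{E/2}}$ and $\gamma(x)=(E/\pi)^{m/4}e^{-E|x|^2/2}$. By (2.2), $\Psi_L$ is the normalization of
$$\Xi=\sum_{v\in L}\sqrt{D(v)}\,\gamma(\cdot-s\lambda v).$$

**Truncating the packets.** Let $\gamma^\circ$ be the restriction of $\gamma$ to $\{x:\|B^\top x\|_\infty\le1/2\}$. Define $\Xi^\circ$ as above with $\gamma^\circ$ in place of $\gamma$. Since $\gamma^2$ is the density of $N(0,I/(2E))$,
$$\|\gamma-\gamma^\circ\|^2\le2me^{-E/(4R^2)}\le\varepsilon^2.$$
We have $s\lambda\ge2$. So on the support of $\gamma^\circ(\cdot-s\lambda Bc)$, with $c\in\mathbb Z^m$,
$$\|B^\top x/(s\lambda)-B^\top Bc\|_\infty\le1/4. \tag{A.2}$$
The matrix $B^\top B$ is integral and unimodular. These supports are therefore disjoint, and $\|\Xi^\circ\|^2\ge1-\varepsilon^2$.

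Packets with labels $v$ and $v+u$ have inner product $e^{-\pi Es^2|u|^2/2}$. Also $\sum_v\sqrt{D(v)D(v+u)}\le1$. Thus $\|\Xi\|^2\le\vartheta(Es^2/2)^m\le1+\varepsilon^2$. Since $0\le\Xi^\circ\le\Xi$ pointwise,
$$\|\Xi-\Xi^\circ\|^2\le\|\Xi\|^2-\|\Xi^\circ\|^2\le2\varepsilon^2.$$
It follows that $\|\Xi^\circ-\Psi_L\|=O(\varepsilon)$.

**Preparing the labels.** Run the sampler of Fact 1 in superposition, preparing each conditional one-dimensional Gaussian by Fact 2. The centres are functions of the coordinates already drawn, so they can be uncomputed. The squared distance between the square roots of two distributions is at most twice their total variation distance. We therefore obtain $\sum_c\sqrt{D(Bc)}\,|c\rangle$ up to error $O(\varepsilon)$.

**Attaching the packets.** Represent each position coordinate by functions that are constant on cells of width $h$ in $[-X,X]$. Controlled on $c$, prepare the normalized cell averages of $\gamma(\cdot-s\lambda Bc)$. This is a product of $m$ explicit vectors of dimension $2X/h$.

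Averaging changes a packet by $O(h\sqrt{mE})$, by the Poincaré inequality. Moreover $\mathbb E_D|v|^2\le mE$. Different labels are orthogonal, so for suitable $X,1/h\le\mathrm{poly}(m,E,1/\varepsilon)$ the joint state is within $O(\varepsilon)$ of
$$\sum_c\sqrt{D(Bc)}\,|c\rangle\otimes\gamma^\circ(\cdot-s\lambda Bc). \tag{A.3}$$

**Erasing the labels.** Let $\bar x$ be the centre of the position cell. Subtract $(B^\top B)^{-1}\operatorname{round}(B^\top\bar x/(s\lambda))$ from the label. If $hR\sqrt m\le1/4$, then by (A.2) this unitary maps (A.3) to $|0\rangle\otimes\Xi^\circ$.

**Changing to the number basis.** Let $J$ project one mode's cell functions onto photon numbers at most $\lceil E\log(3m/\varepsilon^2)\rceil$. It is an explicit contraction between spaces of polynomial dimension. So it is a block of a unitary with one flag qubit, which Fact 2 implements in polynomial time. Apply this unitary to every mode.

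By Lemma 1(b) and Markov's inequality, the branch with all flags zero is within $O(\varepsilon)$ of $\Psi_L$. The other branches then have total norm $O(\sqrt\varepsilon)$. The final error is at most $\zeta$. ∎

### A.3 Proof of Lemma 3

Write the hypothesis as $U(\phi_1\otimes\cdots\otimes\phi_m)$. Let $\rho_1$ be the reduced state of $U^\dagger\Psi_L$ on the first mode. Parseval's identity for characteristic functions and $|\chi_{\phi_1}|\le1$ give
$$F\le\langle\phi_1|\rho_1|\phi_1\rangle\le\frac1{2\pi}\int_{\mathbb R^2}|\chi_{\rho_1}(\tau)|\,d\tau.$$

Let $u,u'$ be columns $1$ and $m+1$ of $S^{-\top}$. Then $|\chi_{\rho_1}(\tau)|=|\chi_{\Psi_L}(\tau_1u+\tau_2u')|$. Since $u^\top\Omega u'=1$, the parallelogram spanned by $u,u'$ has area at least $1$. The last integral is thus at most the integral of $|\chi_{\Psi_L}|$ over $\mathcal P=\mathcal P(S)$ with respect to Euclidean area. Apply Lemma 1(c), substitute $x=st$, and use $4/(2\pi s^2)\le1$:
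$$
F\le\int_{\mathcal P}\exp\Big(-\frac{|x|^2}{4E}-\frac E8\operatorname{dist}(x,\Lambda)^2\Big)dx. \tag{A.4}
$$
Points with $\operatorname{dist}(x,\Lambda)>\eta$ contribute at most $4\pi E\cdot E^{-2}$.

Let $P$ be the orthogonal projection onto $\mathcal P$, and let $\mathcal N=\{w\in\Lambda:\operatorname{dist}(w,\mathcal P)\le\eta\}$. Every remaining $x$ has a nearest lattice point $w\in\mathcal N$, with $|x-Pw|\le|x-w|\le\eta\le1$. The integrand at $x$ is then at most $2e^{-|Pw|^2/(8E)}e^{-E|x-Pw|^2/8}$. Hence
$$
F\le\frac{4\pi}E+\frac{16\pi}E\sum_{w\in\mathcal N}e^{-|Pw|^2/(8E)}. \tag{A.5}
$$

Suppose the conclusion fails. The difference of two distinct points of $\mathcal N$ lies within $2\eta$ of $\mathcal P$, so its length exceeds $\ell$. Their projections are therefore at least $\ell-2\eta\ge\ell/2$ apart. Comparing areas, at most $(1+4r/\ell)^2\le2+32r^2/\ell^2$ projections lie within distance $r$ of the origin. Thus
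$$
\sum_{w\in\mathcal N}e^{-|Pw|^2/(8E)}=\int_0^\infty e^{-y}\,\#\{w\in\mathcal N:|Pw|^2\le8Ey\}\,dy\le2+\frac{256E}{\ell^2}.
$$
Now (A.5) gives $F\le36\pi/E+4096\pi/\ell^2$, a contradiction. ∎

## Appendix B. Proofs for the reductions

### B.1 Proof of Theorem 1

Bounded dimensions can be solved directly, so let $d$ be large. After LLL reduction if necessary, we may assume $R\le2^d$. Write $L=G^{1/2}\mathbb Z^d$. The columns $o_1,\dots,o_d$ of $G^{1/2}V^{-1}$ form an orthonormal basis of $L$.

In Algorithm 2 use the width $\omega=R\sqrt d$. By Fact 1, except with probability $o(1)$, all draws may be treated as exact samples from $D_{L,\omega}$, and each has length at most $Rd$.

**Step 1: a round succeeds with probability at least $1/4$.** A proper subgroup $\Gamma\subset L$ omits some $o_i$. Fix the other coordinates of a sample. The values of coordinate $i$ that put the sample in $\Gamma$ form a set $A\subset\mathbb Z$ disjoint from $A+1$. A unit shift changes $D_{\mathbb Z,\omega}$ by at most $1/\omega$ in total variation. So $A$ has probability at most $(1+1/\omega)/2\le2/3$.

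Consider the subgroup generated by the samples drawn so far. Its covolume within its span is always at least $1$, because its Gram determinant is a positive integer. A sample that raises the rank multiplies the covolume by at most $Rd$. Any other enlargement divides it by at least $2$. There are thus at most $d+d\log_2(Rd)=O(d^2)$ enlargements, and $Cd^2$ samples generate $L$ with probability at least $0.9$.

Fact 3 converts these samples to a basis of length at most $d^{3/2}R$. The routine then succeeds with probability at least $1/2$.

**Step 2: the output is symmetric.** Let $y_1,y_2,\dots$ be the samples of a round. Its output is $v=\sum_ka_ky_k$, where the integers $a_k$ depend only on the Gram matrix of the samples and on independent randomness. Failure, including excessive length or failure to generate $L$, can be detected from the same data.

A signed permutation of the $o_i$ preserves both the law of the samples and their Gram matrix. So the law of $z=(\langle o_i,v\rangle)_i\in\mathbb Z^d$ is invariant under signed permutations.

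**Step 3: the kurtosis is positive.** Put $\alpha=\mathbb Ez_1^2z_2^2$ and $\kappa=\mathbb Ez_1^4-3\alpha$. By Step 2, for every symmetric $H$,
$$
\mathbb E[(v^\top Hv)vv^\top]=\alpha\big(\operatorname{tr}(H)I+2H\big)+\kappa\sum_i(o_i^\top Ho_i)\,o_io_i^\top, \tag{B.1}
$$
and
$$\kappa=\frac{\mathbb E\big[(d+2)\sum_iz_i^4-3|z|^4\big]}{d(d-1)}.$$
An integer vector has $\sum_iz_i^4\ge|z|^2$. When $0<|z|^2\le d/3$, the bracket is therefore at least $|z|^2(d+2-3|z|^2)\ge2$. By Step 1, $\kappa\ge1/(2d^2)$.

On traceless symmetric matrices, (B.1) is the operator $2\alpha\,\mathrm{Id}+\kappa\Pi$. Here $\Pi$ projects onto the $(d-1)$-dimensional space of traceless matrices that are diagonal in the basis $(o_i)$.

**Step 4: recovery.** Since $|v|^4\le d^2$, the empirical operator has error at most $10d^2/\sqrt n$ with probability $0.99$. The Davis–Kahan theorem gives $\|\widehat\Pi-\Pi\|=O(d^4/\sqrt n)$.

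The matrix $\Pi H$ has eigenvectors $o_i$, and the difference between the eigenvalues belonging to any two of them is $N(0,2)$. With probability $0.98$, all these differences exceed $1/(100d^2)$ in absolute value and $\|H\|_F\le10d$. A second application of Davis–Kahan gives, up to signs and order,
$$|\hat o_i-o_i|=O(d^7/\sqrt n)\le1/(2\sqrt d).$$
Rounding is therefore exact. It returns $z_j=PVG^{-1/2}v_j$ for a single signed permutation matrix $P$.

Finally, $\mathbb E[vv^\top/|v|^2\mid v\ne0]=I/d$. So $v$ falls outside any fixed hyperplane with probability at least $1/(4d)$, and the $v_j$ span $\mathbb R^d$ with probability $0.99$. The linear system then has the unique solution $V'=PV$, which satisfies $V'^\top V'=G$. ∎

### B.2 Proof of Theorem 2

Run Algorithm 1 on an instance of length at most $R'=d^{3/2}R$. Whatever the instance, $L$ is a Haar-random rotation of $\mathbb Z^m$. By (4.1), Lemma 2 applies with $\zeta=\delta/(2T)$. The learner therefore succeeds on the prepared copies with probability at least $\delta/2$.

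Take $\ell=\lambda\sqrt{d/3}$. Since $E\ge d$,
$$\frac{36\pi}E+\frac{4096\pi}{\ell^2}\le\frac{114+6144}d<\frac{10^4}d.$$
On success, Lemma 3 gives a vector $w=\lambda\operatorname{diag}(B,B)c$ with $c\in\mathbb Z^{2m}\setminus\{0\}$ and $|w|\le\ell$. It lies within $3\eta$ of some net point $x$.

By (4.1), $3\eta R'/\lambda<1/4$. Hence $\operatorname{diag}(B,B)^\top x/\lambda$ rounds to $\operatorname{diag}(G,\dots,G)c$, and the algorithm recovers the blocks of $c$. Any nonzero block $c'$ has $c'^\top Gc'\le|w|^2/\lambda^2\le d/3$.

Shortness can be checked exactly, so $\lceil2/\delta\rceil$ repetitions succeed with probability at least $1/2$. The net has $O(dE)$ points, and the total time is $\mathrm{poly}(m,E,T/\delta)$. Theorem 1 completes the proof. ∎

### B.3 Proofs of Corollaries 1 and 2

For $2\le b\le d$, any instance can be brought to length
$$R\le\sqrt d\,b^{O(d/b)} \tag{B.2}$$
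in time $2^{O(b)}$ times a polynomial. To see this, use Fact 4 to find a primitive vector, project orthogonally to it, and repeat. Each projected lattice is generated by projections of unit vectors, so it has a nonzero vector of length at most $1$. All Gram–Schmidt lengths are thus at most $b^{O(d/b)}$, and size reduction gives (B.2).

For Corollary 1, take $m=d$ and $E=\lceil dR\rceil^4$. Condition (4.1) holds for large $d$, so Theorem 2 gives time $\mathrm{poly}(d,R)$. For arbitrary instances, first apply (B.2) with $b=\lceil\sqrt{d\log d}\rceil$.

For Corollary 2, take $b$ to be a small constant multiple of $d$, so that preprocessing costs $2^{c_0d/2}$ times a polynomial. Then $R\le d^{a_0}$ for a constant integer $a_0$. Put $a=2a_0+5$ and $c=c_0/(2C)$, with $C$ from Theorem 2.

In case 1 take $m=d$. In case 2 take $m=d\,2^{\lceil\sqrt d\rceil}$. In both cases $d^a\le E\le\mathrm{poly}(d)$ and $\log(mET/\delta)=O(d)$. So (4.1) holds for large $d$, and the fidelity is at least $10^4/d$. Theorem 2 then solves $\mathbb Z$LIP in time $2^{c_0d/2}$ times a polynomial, contradicting Assumption 1. ∎

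## Appendix C. Proof of Theorem 3

We use the standard variance argument (see [4]). It suffices to find a distribution on $\mathcal G(m,E)$ such that
$$
\mathbb E\big|\langle\Psi|M|\Psi\rangle-\operatorname{tr}(\sigma M)\big|^2\le N^{-4}\quad\text{for all Hermitian }M\text{ with }\|M\|\le1. \tag{C.1}
$$
Indeed, answer $\operatorname{tr}(\sigma M)$ whenever that answer is valid. Fix the learner's random bits and consider the run in which it always receives this answer. That run has at most $N$ fixed queries and a fixed output $\hat\rho$.

Apply Chebyshev's inequality to these queries and to $M=\hat\rho$. With probability at least $1-(N+1)/N^2$, the actual run is this one and its fidelity is at most $\|\sigma\|+1/N$. In both parts of the theorem, $\|\sigma\|=(2/(E+1))^m\le1/N$.

### C.1 Proof of part (a)

Take $\Psi=U(\psi_{\theta_1}\otimes\cdots\otimes\psi_{\theta_m})$. Here $U$ is Haar-random passive with matrix $S$, and the $\theta_i$ are independent and uniform on $[0,\lambda)^2$. Put
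$$M_0=M-\operatorname{tr}(\sigma M)I,\qquad\widetilde M=\sigma^{1/4}M_0\sigma^{1/4},\qquad f(t)=\langle\widetilde M,Y_t\rangle.$$
Then $f(0)=0$ and $\|\widetilde M\|_2^2\le\operatorname{tr}(\sigma M_0^2)\le1$.

The unitary $U$ commutes with $\sigma$ and conjugates $W(w)$ to $W(Sw)$. Use Lemma 1(a), the bound $\prod_iZ_{\theta_i}\ge1/2$, and orthogonality of the characters $e^{-i\langle\theta,w\rangle}$. They give
$$
\mathbb E|\langle\Psi|M_0|\Psi\rangle|^2\le4\sum_{w\in\lambda\mathbb Z^{2m}\setminus\{0\}}\mathbb E|f(Sw)|^2. \tag{C.2}
$$

The vector $t=Sw$ is uniform on the sphere of radius $|w|$. Let $t'$ be an independent copy, and put $h=\mathbb E|f(t)|^2$. The kernel $K$ is positive and has constant row averages on this sphere. Therefore
$$
h^2\le\big\|\mathbb E\,\overline{f(t)}Y_t\big\|_2^2\le\mathbb E\big[|f(t)||f(t')|K(t,t')\big]\le h\,\mathbb EK(t,t').
$$
By (A.1), $K(t,t')=\exp(-E(1-s\xi)|w|^2/2)$, where $\xi$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{2m}$. So (C.2) is at most
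$$4\,\mathbb E\big[\vartheta(E(1-s\xi))^{2m}-1\big].$$

For $\xi\le1/2$, the bracket is at most $\vartheta(E/2)^{2m}-1\le e^{-E}$.

For $\xi>1/2$, put $x=E(1-s\xi)$. Then $x\ge E(1-\xi^2)/2$ and $x\ge1/(2E)$. Since $\vartheta(x)\le1+x^{-1/2}$,
$$
\vartheta(x)\sqrt{1-\xi^2}\le\frac{\sqrt3}2+\sqrt{\frac2E}\le0.9,\qquad\vartheta(x)\le1+\sqrt{2E}.
$$
The density of $\xi$ is at most $\sqrt m\,(1-\xi^2)^{(2m-3)/2}$. Hence (C.2) is at most
$$4e^{-E}+4\sqrt m\,(1+\sqrt{2E})^3\,0.9^{2m-3}\le e^{-E/5}.$$
The last step uses $C\log m\le E\le m$, which forces $m$ to be large. This is (C.1). ∎

### C.2 Proof of part (b)

Put $k=16j+16$, $A_k=9(4k)^{k/8}$ and $\varepsilon=1/(2eA_k)$.

**Step 1: random pure states with thermal moments.** For sufficiently large $E$ we construct a random single-mode state $\rho=|\phi\rangle\langle\phi|$ with three properties.

1. Its moments of order at most $k$ always equal those of $\sigma$.
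2. It always satisfies $\operatorname{tr}(\rho e^{\hat n/E})\le3$.
3. For every bounded $M$, $\mathbb E|\operatorname{tr}((\rho-\sigma)M)|^2\le\varepsilon^2\|\sigma^{1/4}M\sigma^{1/4}\|_2^2$.

Write $h=2\beta$, so that $\sigma$ has eigenvalues $g_n=(1-e^{-h})e^{-hn}$. We first fix a large integer $b$ and then let $h\to0$.

Split the nonnegative integers into consecutive blocks of length $b$, and let $G_i$ be the $g$-mass of block $i$. Choose $n_i$ uniformly among the first $b-k$ elements of block $i$, and choose a uniform phase $\varphi_i$, all independently. Set
$$
\phi=\sum_i\sqrt{p_i}\,e^{\mathrm i\varphi_i}|n_i\rangle,\qquad
p_i=G_i\Big(1+\sum_{a=0}^kc_a(hn_i)^ae^{-hn_i}\Big),
$$
where the $c_a$ solve
$$\sum_ip_i(hn_i)^{a'}=\sum_ng_n(hn)^{a'},\qquad0\le a'\le k.$$

These are Riemann sums. Uniformly in the $n_i$, the matrix of this linear system tends to the invertible Gram matrix $(\int_0^\infty x^{a+a'}e^{-2x}dx)_{a,a'}$, and its constant term tends to zero. So $c_a\to0$, and $p_i=(1+o(1))\,b\,g_{n_i}$ uniformly.

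The $n_i$ are more than $k$ apart. Thus every monomial of degree at most $k$ in creation and annihilation operators that changes the photon number has expectation zero, as it does under $\sigma$. The other such monomials are polynomials in $\hat n$ of degree at most $k$. This proves property 1. Property 2 holds because $\sum_ip_ie^{hn_i/2}\to2$ and $h/2\ge1/E$.

For property 3, normalize $M$ so that $\sum_{n,n'}\sqrt{g_ng_{n'}}\,|M_{nn'}|^2=1$. Averaged over the phases, the off-diagonal part of $\operatorname{tr}(\rho M)$ has second moment
$$\sum_{i\ne i'}p_ip_{i'}|M_{n_in_{i'}}|^2\le4b^2g_0=o(1).$$
The diagonal part differs by $o(1)$ from $X=\sum_ibg_{n_i}M_{n_in_i}$, since $\sum_ng_n|M_{nn}|\le1$. Independence gives $\operatorname{Var}X\le b^2g_0=o(1)$. The excluded integers have $g$-mass at most $k/b$, so Cauchy–Schwarz gives
$$|\mathbb EX-\operatorname{tr}(\sigma M)|^2\le\Big(\frac k{b-k}\Big)^2+\frac kb.$$
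Property 3 follows by taking $b$ large and then $h$ small. This fixes $E_j=\coth(h/2)$.

**Step 2: expansion by degree.** The $Y_t$ span a dense subspace of the Hilbert–Schmidt operators, because a characteristic function determines a trace-class operator. By (A.1), the map
$$Y_t\mapsto e^{-E|t|^2/4}\bigoplus_{n\ge0}\frac{(\sqrt{Es/2}\;t)^{\otimes n}}{\sqrt{n!}}$$
extends to an isometry onto the direct sum of the symmetric tensor powers of $\mathbb C^{2m}$. It respects tensor products of modes. Conjugation by a passive unitary acts as $\mathcal S=\bigoplus_nS^{\otimes n}$.

Let $\rho_1,\dots,\rho_m$ be independent copies of $\rho$, and obtain $\Psi$ by applying a Haar-random passive unitary to their product. Put $x_i=\sigma^{-1/4}(\rho_i-\sigma)\sigma^{-1/4}$. This operator is Hilbert–Schmidt because $\sum_n\sqrt{g_n}<\infty$.

By property 1, $\langle x_i,Y_t\rangle=\chi_{\rho_i}(t)-\chi_\sigma(t)=O(|t|^{k+1})$. So $x_i$ has no component of degree at most $k$. By property 3, $\mathbb E|x_i\rangle\langle x_i|\preceq\varepsilon^2\,\mathrm{Id}$.

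For $J\subset\{1,\dots,m\}$, let $x_J$ be the tensor product with factor $x_i$ for $i\in J$ and factor $\sigma^{1/2}$ elsewhere. With $\widetilde M=\sigma^{1/4}M\sigma^{1/4}$, which has Hilbert–Schmidt norm at most $1$,
$$
\langle\Psi|M|\Psi\rangle-\operatorname{tr}(\sigma M)=\sum_{J\ne\emptyset}\langle\widetilde M,\mathcal Sx_J\rangle. \tag{C.3}
$$

**Step 3: bounding the terms.** We bound correlations by powers of an overlap between subspaces, as in [10]. Let $|J|=\ell$, and let $P$ project onto the image under $S$ of the modes in $J$. Then $\mathcal Sx_J$ lies in the range of $\Pi=\bigoplus_{n\ge k\ell}P^{\otimes n}$. With primes denoting independent copies,
$$
\mathbb E|\langle\widetilde M,\mathcal Sx_J\rangle|^2\le\varepsilon^{2\ell}\|\mathbb E\Pi\|,\qquad
\|\mathbb E\Pi\|^2=\|\mathbb E\,\Pi\Pi'\|\le\mathbb E\|PP'\|^{k\ell}.
$$

The norm $\|PP'\|$ is distributed as that of an $\ell\times\ell$ corner of a Haar matrix $Q\in\mathrm U(m)$. It is at most $2\max|u^*Qu'|$, with $u,u'$ ranging over a $1/4$-net of the unit sphere of $\mathbb C^\ell$ of size at most $9^{2\ell}$. For even $q$,
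$$\mathbb E|u^*Qu'|^q=\binom{m+q/2-1}{q/2}^{-1}\le(q/m)^{q/2}.$$
Hence $\mathbb E\|PP'\|^{k\ell}\le9^{4\ell}(4k\ell/m)^{k\ell/2}$. By Minkowski's inequality, the root mean square of (C.3) is at most
$$
\sum_{\ell=1}^m\binom m\ell\Big[\varepsilon A_k\Big(\frac\ell m\Big)^{k/8}\Big]^\ell
\le\sum_{\ell=1}^m2^{-\ell}\Big(\frac\ell m\Big)^{k/8-1}=O_j(m^{-2j-1}).
$$
For large $m$, this gives (C.1) with $N=m^j$. ∎

## Appendix D. Auxiliary facts

**Fact 1 (Discrete Gaussians [5, 14, 19]).** Let $B$ be a basis of a lattice $L$ of rank $m$, with columns of length at most $R$, and let $\omega\ge R$. Klein's sampler draws integers $c_m,\dots,c_1$ in turn. Each is a one-dimensional discrete Gaussian whose centre and width are computable in polynomial time from $B^\top B$, $\omega$ and the earlier draws. The law of $Bc$ is within $Cme^{-\pi\omega^2/R^2}$ of $D_{L,\omega}$ in total variation. A sample from $D_{L,\omega}$ has length greater than $\omega\sqrt m$ with probability at most $2^{-m}$.

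**Fact 2 (State preparation [18, 23]).** The state whose amplitudes are the square roots of a one-dimensional discrete Gaussian can be prepared to error $\varepsilon$, coherently in its centre and width. The time is polynomial in their bit lengths and $\log(1/\varepsilon)$. An explicit unitary of dimension $D$ can be implemented to error $\varepsilon$ in time $\mathrm{poly}(D,\log(1/\varepsilon))$.

**Fact 3 (A basis from generators; Hermite normal form and [21, Lemma 7.1]).** Given generators of length at most $r$ for an integral lattice of rank $d$, one can compute in polynomial time integer combinations of them that form a basis of length at most $r\sqrt d$. The computation needs only their Gram matrix.

**Fact 4 (Block reduction [1, 25]).** For $2\le b\le d$ and a lattice of rank at most $d$, one can find a nonzero vector within a factor $b^{O(d/b)}$ of the shortest. The time is $2^{O(b)}$ times a polynomial in the input size.
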